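\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\oQ}{\overline{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Averaging Along the Trajectory: A Short Proof of Stability\\
for Opponent Imitation in Multiagent Competitive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team that learns to imitate its opponents while training its own policy
faces an imitation objective that keeps moving. Bui, Mai and Nguyen (2023)
showed that a policy change of $\epsilon$ in KL divergence moves their
IQ-Learn objective by $O(\sqrt\epsilon)$, with an explicit constant. Their
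proof runs two performance-difference arguments and a separate perturbation
argument for the soft value function. We show that none of these is needed.
This note gives: (i) one short proof for finite and continuous state spaces,
consisting of a substitution and Pinsker's inequality; (ii) the original
constant, together with a bound that improves the horizon factor from
$(1-\gamma)^{-2}$ to the optimal $(1-\gamma)^{-3/2}$; and (iii) stability of
the optimal value, including a version with no uniform bound on the
Q-functions.
\end{abstract}

\section{Introduction}

In a competitive multi-agent game, a team of allies can benefit from
predicting what its opponents will do. The IMAX-PPO algorithm of
\citet{bui2023} learns such a predictor with a state-only variant of IQ-Learn
\citep{garg2021}, an imitation learning (IL) method. The predictor is fitted
to games played by the allies, whose policy is being trained at the same time.
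The main theoretical result of \citet{bui2023} controls this interaction.
Their Propositions~5 and~6 bound the change in the IL objective caused by a
change in the allies' policy, for finite and continuous state spaces
respectively, and their Corollary~7 passes to optimal
values.\footnote{Numbering and comparisons refer to the arXiv version of
August 2023.}

The apparent difficulty is that the allies' policy enters the objective twice.
It determines the law of the trajectory, and it also appears inside the soft
value function that is averaged along that trajectory. The original proof
treats the two effects separately. It splits the objective into three terms,
builds two auxiliary value functions, derives a performance-difference
identity for each, and adds a perturbation bound for the soft value function.

Our contributions are as follows. \emph{First}, we remove the second
dependence before estimating anything. The soft value is an average over the
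allies' action, and the trajectory already contains a sample of that action.
The objective is therefore the expectation of a function of the trajectory
that does not involve the policy, and Pinsker's inequality bounds it term by
term. \emph{Second}, we read off from this one estimate both the original
constant and a better dependence on the horizon. \emph{Finally}, we deduce the
stability of optimal values, and show by a two-state example that the new
horizon dependence is optimal.

\section{Related Work}

\noindent\textbf{Policy Perturbation Bounds.}
The only earlier proof of the result that we know is that of \citet{bui2023}.
It follows \citet[Lemma~4.4]{bui2022}, which adapts the performance-difference
technique of \citet{kakade2002} and \citet{schulman2015}. We use instead the
standard combination of the KL chain rule with Pinsker's inequality. The
closest use of it is the context-shift lemma of \citet{li2025}, who obtain a
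$\sqrt t$ drift after $t$ steps and thereby improve a finite-horizon
trust-region bound from $T^2$ to $T^{3/2}$. \citet[Lemma~A.1]{moulin2023} give
a discounted counterpart for occupancy measures. Our inequality
\eqref{eq:drift} is this known estimate, and we include its derivation.

\medskip
\noindent\textbf{IQ-Learn and Likelihood.}
Telescoping value terms along a trajectory is a familiar device in IL
\citep{kostrikov2020,garg2021}. \citet{wulfmeier2024} use it to write IQ-Learn
as maximum likelihood with a temporal-difference penalty; see also
\citet[Section~5.3]{kang2026}. Our substitution is in the same spirit, and the
likelihood formula behind Proposition~\ref{prop:opt} is that observation in
the present model. The ingredients of this note are thus known. What we add is
that they replace the whole of the original stability argument and sharpen its
conclusion.

\section{Competitive Multi-Agent Setting}

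The opponents follow a fixed policy, which is absorbed into a transition
kernel $P(S'|S,A)$ on the state space $\cS$. Here $A$ is the allies' joint
action. We write $\pi(A|S)$ for the allies' joint policy; it may be a product
of local policies, but we do not need this. A trajectory is generated by
\[
S_0\sim P^0,\qquad A_t\sim\pi(\cdot|S_t),\qquad S_{t+1}\sim P(\cdot|S_t,A_t),
\]
and $\bbE_\pi$ is the corresponding expectation. The discount factor is
$\gamma\in[0,1)$. All functions and kernels are measurable.

The imitator consists of a bounded function $Q(S'|S,A)$ and a policy
$\Pi(S'|S,A)$ over next states. The latter is a density with respect to a
reference measure $\nu$, which is counting measure for discrete distributions.
Its entropy is $\Ent_\Pi(S,A)=-\bbE_{S'\sim\Pi(\cdot|S,A)}\ln\Pi(S'|S,A)$.
The soft value function is
\begin{equation}\label{eq:V}
V^\pi(S)=\bbE_{A\sim\pi(\cdot|S)}W(S,A),\qquad
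W(S,A)=\bbE_{S'\sim\Pi(\cdot|S,A)}Q(S'|S,A)+\Ent_\Pi(S,A).
\end{equation}
With the shorthand $Q_t=Q(S_{t+1}|S_t,A_t)$ and $W_t=W(S_t,A_t)$, the IL
objective is
\begin{equation}\label{eq:Phi}
\Phi(\pi|Q,\Pi)=c\sum_{t\ge0}\gamma^t\,\bbE_\pi\big[Q_t-\gamma V^\pi(S_{t+1})\big]
-(1-\gamma)\,\bbE_\pi V^\pi(S_0).
\end{equation}
The constant $c$ fixes the normalization of the occupancy measure.
\citet{bui2023} take $c=1-\gamma$ when deriving the objective and $c=1$ when
proving its stability, so we allow every $c\in[1-\gamma,1]$.

For finite $\cS$ one uses the softmax imitator
$\Pi^Q(S'|S,A)\propto\exp Q(S'|S,A)$, for which
$W=\ln\sum_{S'}\exp Q$. We abbreviate $\Phi(\pi|Q)=\Phi(\pi|Q,\Pi^Q)$.

\section{Effect of the Allies' Policy on Imitation Learning}

Throughout, $\pi$ and $\widetilde\pi$ are two joint policies such that
\begin{equation}\label{eq:close}
\KL\big(\pi(\cdot|S)\,\|\,\widetilde\pi(\cdot|S)\big)\le\epsilon
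\quad\text{for all }S\in\cS,
\qquad\text{and we set}\quad \eta=\sqrt{(2\ln2)\,\epsilon}.
\end{equation}
We measure $\KL$ in bits, the unit in which Pinsker's inequality has the
constant $2\ln2$ of the original statement.\footnote{Proofs are in
Appendix~\ref{app:proofs}. Appendix~\ref{app:conv} discusses the unit of $\KL$
and explains why the bounds on $Q$ and on the entropy must be read as
two-sided.}

\subsection{Stability of the Objective}

\begin{theorem}[Finite or continuous state space]\label{th:main}
If $|Q|\le\oQ$ and $|\Ent_\Pi|\le h$, then
$\Delta=|\Phi(\pi|Q,\Pi)-\Phi(\widetilde\pi|Q,\Pi)|$ satisfies both
\begin{align}
\Delta&\le\left(\frac{\gamma+1+(1-\gamma)^3}{(1-\gamma)^2}\,\oQ
+\frac{1+(1-\gamma)^3}{(1-\gamma)^2}\,h\right)\eta,\label{eq:old}\\
\Delta&\le\frac{c\,(2\oQ+h)}{(1-\gamma)^{3/2}}\,\eta.\label{eq:new}
\end{align}
\end{theorem}

Inequality \eqref{eq:old} contains both original propositions. For finite
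$\cS$, take $\Pi=\Pi^Q$, which does not depend on $\pi$, and $h=\ln|\cS|$.
This is Proposition~5 of \citet{bui2023}. For their Proposition~6, put
$H=\inf_{S,A}\sum_{S'}\Pi\ln\Pi$. Then $0\le\Ent_\Pi\le-H$, and we take
$h=-H$. The theorem applies equally to differential entropies.

\subsection{Stability of the Optimal Value}

The bounds are uniform in $Q$ and $\Pi$, so they survive optimization.

\begin{corollary}\label{cor:opt}
Let $Q$ and $\Pi$ range over fixed nonempty classes on which $|Q|\le\oQ$ and
$|\Ent_\Pi|\le h$. Then
\[
\Big|\sup_Q\inf_\Pi\Phi(\pi|Q,\Pi)-\sup_Q\inf_\Pi\Phi(\widetilde\pi|Q,\Pi)\Big|
\]
obeys the bounds \eqref{eq:old} and \eqref{eq:new}, and so is
$O(\sqrt\epsilon)$. For finite $\cS$, the same holds for
$|\sup_Q\Phi(\pi|Q)-\sup_Q\Phi(\widetilde\pi|Q)|$ with $h=\ln|\cS|$.
\end{corollary}

This is Corollary~7 of \citet{bui2023}, with the uniform bounds behind its
$O(\cdot)$ made explicit. It completes the original result; the two remaining
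propositions are supplements.

If $c>1-\gamma$, some restriction on $Q$ is unavoidable, since adding a
constant $k$ to $Q$ adds $(c-1+\gamma)k$ to $\Phi$. For the normalized
objective the restriction can be dropped.

\begin{proposition}[Unrestricted imitator]\label{prop:opt}
Let $c=1-\gamma$ and $\nu(\cS)<\infty$, and suppose that $P$ has a density
bounded by $B$ with respect to $\nu$. Let $Q$ range over all bounded functions
and $\Pi$ over all policies of bounded entropy. Then
$\min_\Pi\Phi(\pi|Q,\Pi)=\Phi(\pi|Q)$, this function is concave in $Q$, and
\[
\Big|\sup_Q\Phi(\pi|Q)-\sup_Q\Phi(\widetilde\pi|Q)\Big|
\le\frac{\ln(B\,\nu(\cS))}{2\sqrt{1-\gamma}}\,\eta .
\]
\end{proposition}

Every finite game satisfies these hypotheses with $B\,\nu(\cS)=|\cS|$. The
first two assertions recover Proposition~3 of \citet{bui2023}.

\subsection{Optimality of the Horizon Factor}

\begin{proposition}\label{prop:tight}
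There are a game with two states and two actions, and a function $Q$ with
$|Q|\le1$, with the following property. For every $\gamma\in(0,1)$ there are
pairs of policies satisfying \eqref{eq:close}, with $\epsilon\to0$, along
which
\[
\frac{|\Phi(\pi|Q)-\Phi(\widetilde\pi|Q)|}{\eta}\longrightarrow
\frac{D\,\gamma^{3/2}}{(1+\gamma)^2}\cdot\frac{c}{(1-\gamma)^{3/2}},
\qquad D=\ln\frac{2e}{1+e}>0 .
\]
\end{proposition}

Hence the exponent $3/2$ in \eqref{eq:new} cannot be lowered.

\section{Conclusion}

Once the soft value is evaluated at the action the allies actually take, their
policy affects the IL objective only through the law of the trajectory.
Stability then follows from Pinsker's inequality, with the optimal dependence
on the horizon. Like the original result, ours concerns the global-state
objective and opponents with a fixed policy. It does not address the sampling
or optimization error of a trained imitator.

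\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{Theorem~\ref{th:main}:}
\emph{If $|Q|\le\oQ$ and $|\Ent_\Pi|\le h$, then \eqref{eq:old} and
\eqref{eq:new} hold.}

\medskip\noindent
The one result we quote is Pinsker's inequality
\citep[Lemma~2.5]{tsybakov2009}: for probability measures $\mu,\widetilde\mu$
and a bounded function $f$,
$|\bbE_\mu f-\bbE_{\widetilde\mu}f|\le\|f\|_\infty
\sqrt{(2\ln2)\,\KL(\mu\|\widetilde\mu)}$.

\begin{proof}
Since $A_t\sim\pi(\cdot|S_t)$, we have $\bbE_\pi V^\pi(S_t)=\bbE_\pi W_t$.
Substituting this in \eqref{eq:Phi} gives
\begin{equation}\label{eq:subst}
\Phi(\pi|Q,\Pi)=c\sum_{t\ge0}\gamma^t\,\bbE_\pi Q_t
-c\sum_{t\ge1}\gamma^t\,\bbE_\pi W_t-(1-\gamma)\,\bbE_\pi W_0 .
\end{equation}
The functions $Q$ and $W$ do not depend on $\pi$, and $|W|\le\oQ+h$ by
\eqref{eq:V}.

The laws of $(S_0,A_0,\dots,A_t,S_{t+1})$ under $\pi$ and $\widetilde\pi$ have
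likelihood ratio $\prod_{k=0}^t\pi(A_k|S_k)/\widetilde\pi(A_k|S_k)$, because
the factors $P^0$ and $P$ cancel. Their divergence is therefore
$\sum_{k=0}^t\bbE_\pi\KL(\pi(\cdot|S_k)\|\widetilde\pi(\cdot|S_k))
\le(t+1)\epsilon$. By Pinsker's inequality, every bounded function $f$ of
$(S_t,A_t,S_{t+1})$ satisfies
\begin{equation}\label{eq:drift}
|\bbE_\pi f-\bbE_{\widetilde\pi}f|\le\|f\|_\infty\,\eta\sqrt{t+1}.
\end{equation}
Apply \eqref{eq:drift} to each term of \eqref{eq:subst}. With
$G=\sum_{t\ge0}\gamma^t\sqrt{t+1}$, we obtain
\begin{equation}\label{eq:G}
\Delta\le\Big(cG\,\oQ+\big(c(G-1)+1-\gamma\big)(\oQ+h)\Big)\eta .
\end{equation}

It remains to estimate $G$. As $c\le1$, the coefficient of $\eta$ in
\eqref{eq:G} is at most $(2G-1)\oQ+Gh+(1-\gamma)(\oQ+h)$. This gives
\eqref{eq:old}, since termwise comparison (using $2\sqrt{t+1}\le2t+1$ for
$t\ge1$) shows
\[
2G-1\le\sum_{t\ge0}(2t+1)\gamma^t=\frac{1+\gamma}{(1-\gamma)^2},
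\qquad
G\le\sum_{t\ge0}(t+1)\gamma^t=\frac1{(1-\gamma)^2}.
\]
As $1-\gamma\le c$, the same coefficient is at most $cG(2\oQ+h)$. This gives
\eqref{eq:new}, since
$G^2\le\sum_t\gamma^t\cdot\sum_t(t+1)\gamma^t=(1-\gamma)^{-3}$ by
Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}

\textbf{Corollary~\ref{cor:opt}:}
\emph{Optimal values over uniformly bounded classes obey the same bounds.}

\begin{proof}
Let $b$ be the right-hand side of \eqref{eq:old} or \eqref{eq:new}. For all
admissible $Q$ and $\Pi$,
\[
\Phi(\widetilde\pi|Q,\Pi)-b\le\Phi(\pi|Q,\Pi)\le\Phi(\widetilde\pi|Q,\Pi)+b .
\]
Take $\inf_\Pi$ (or set $\Pi=\Pi^Q$ in the finite case), and then take
$\sup_Q$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}

\textbf{Proposition~\ref{prop:opt}:}
\emph{For $c=1-\gamma$, the softmax imitator is a minimizer, $\Phi(\pi|Q)$ is
concave in $Q$, and its unrestricted supremum is stable.}

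\begin{proof}
For $c=1-\gamma$, identity \eqref{eq:subst} reads
$\Phi=(1-\gamma)\sum_t\gamma^t\,\bbE_\pi[Q_t-W_t]$. Put
$Z(S,A)=\int e^{Q(S'|S,A)}\,\nu(dS')$, so that $\ln\Pi^Q=Q-\ln Z$. This
function is bounded, so $\Pi^Q$ has bounded entropy. By \eqref{eq:V},
\[
W(S,A)=\ln Z(S,A)-(\ln2)\,\KL\big(\Pi(\cdot|S,A)\,\|\,\Pi^Q(\cdot|S,A)\big).
\]
Hence $\Pi^Q$ minimizes $\Phi$, with value
\[
\Phi(\pi|Q)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\bbE_\pi\ln\Pi^Q(S_{t+1}|S_t,A_t).
\]
This is concave in $Q$, being the minimum of the affine functions
$Q\mapsto\Phi(\pi|Q,\Pi)$.

Write $P$ also for its density. At every $(S,A)$, nonnegativity of $\KL$ gives
$\bbE_{S'\sim P}\ln\Pi^Q\le-\Ent_P$. Conversely, for $\tau>0$ the bounded
function $Q=\ln(P+\tau)$ has $\Pi^Q\ge P/(1+\tau\nu(\cS))$. Letting $\tau\to0$
yields
\[
\sup_Q\Phi(\pi|Q)=-(1-\gamma)\sum_{t\ge0}\gamma^t\,\bbE_\pi\Ent_P(S_t,A_t).
\]
The entropy $\Ent_P$ takes values in $[-\ln B,\ \ln\nu(\cS)]$. Subtract the
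midpoint of this interval, apply \eqref{eq:drift} to each term, and use
$(1-\gamma)G\le(1-\gamma)^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\textbf{Proposition~\ref{prop:tight}:}
\emph{A two-state game attains the order $c\,(1-\gamma)^{-3/2}\eta$.}

\begin{proof}
Let states and actions lie in $\{0,1\}$, with $S_0=0$ and
$S_{t+1}=\max(S_t,A_t)$. Take $Q(S'|S,A)=SS'$ and $\Pi=\Pi^Q$. Then
$W_0=\ln2$ and $Q_t-W_t=DS_t-\ln2$ on every trajectory. Let $\pi_p$ play
action $1$ with probability $p$ in both states, so that $\Pr(S_t=0)=(1-p)^t$.
By \eqref{eq:subst},
\[
\Phi(\pi_p|Q)=C-\frac{cD}{1-\gamma(1-p)},
\]
where $C$ does not depend on $p$. At $p=1-\gamma$, the derivative in $p$ is
$cD\gamma/(1-\gamma^2)^2$. Compare $\pi_p$ with $\pi_{p+\delta}$, taking
$\epsilon$ equal to their divergence. The second-order expansion of the
Bernoulli divergence gives $\eta\sim|\delta|/\sqrt{\gamma(1-\gamma)}$ as
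$\delta\to0$. The ratio therefore tends to
$cD\gamma\sqrt{\gamma(1-\gamma)}/(1-\gamma^2)^2$, which is the stated limit.
\end{proof}

\section{Conventions in the Original Statements}\label{app:conv}

\paragraph{Two-sided bounds.}
\citet{bui2023} define $\oQ$ as the maximum of $Q$, but their proof uses it as
a bound on $|Q|$. The literal reading is false, since a sufficiently negative
constant $Q$ makes the right-hand side of \eqref{eq:old} negative. Their
entropies are sums, hence nonnegative, so $-H$ is already a two-sided bound.
For differential entropies this has to be assumed: if $Q=0$ and $\Pi$ is
uniform on a set of measure $1/2$, then $-H=-\ln2$, and the right-hand side
would again be negative.

\paragraph{Sign of the initial term.}
The last term of \eqref{eq:Phi} has a minus sign in their definition of $\Phi$
and a plus sign in their Proposition~2. Inequality \eqref{eq:G} bounds this
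term in absolute value, so Theorem~\ref{th:main} and Corollary~\ref{cor:opt}
hold for either sign.

\paragraph{Unit of divergence.}
If $\KL$ is measured in nats, all our bounds hold with $\eta=\sqrt{2\epsilon}$.
For finite $\cS$ and $\Pi=\Pi^Q$, even the printed bound with
$\sqrt{(2\ln2)\epsilon}$ remains valid in nats. Indeed, \eqref{eq:subst} equals
\[
(c-1+\gamma)\,\bbE_\pi Q_0+(1-\gamma)\,\bbE_\pi[Q_0-W_0]
+c\sum_{t\ge1}\gamma^t\,\bbE_\pi[Q_t-W_t].
\]
With $h=\ln|\cS|$, both $Q$ and $Q-W=\ln\Pi^Q\in[-2\oQ-h,0]$ lie in intervals
of length $2\oQ+h$. Centering them before applying \eqref{eq:drift} halves the
bound \eqref{eq:new}. This suffices, because
$1/\sqrt{\ln2}<3/2\le1+\gamma+(1-\gamma)^3$.

\end{document}
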